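# An All-or-Nothing Threshold for Classification under Unknown Performative Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that deploying a linear classifier $\theta\in\mathbb R^d$ shifts the unfavored class by $\Pi\theta$, where $\Pi$ is positive definite but not necessarily symmetric. The performative risk is then convex, and it is easy to minimize when $\Pi$ is known. We determine what can be guaranteed when $\Pi$ is unknown. The answer depends on the angle $\alpha$ of $\Pi$, which measures its asymmetry. A model-free gradient method obtains a fraction $\cos^2\alpha$ of the optimal risk reduction, using a number of deployments that does not depend on $d$. Our main result is that no learner can guarantee a larger fraction, even with $0.99d$ adaptive deployments, infinitely many samples from each, and a condition number bounded independently of $d$. With $d$ deployments, the optimum is found exactly. The same constant separates what is possible with order $d$ samples from what requires order $d^2$.

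## 1 Introduction

People who are scored by a model adapt to it. A lender who starts to reward one feature of a loan application will see that feature change, and may see others change as a side effect. Performative prediction (Perdomo et al., 2020) therefore evaluates a model on the distribution that its own deployment produces. Since this distribution is observed only after deployment, the number of models that must be tried is a basic cost of learning.

Cyffers et al. (2024) study classification when one class is shifted by $\Pi\theta$. They prove that the performative risk is convex for positive semidefinite $\Pi$ of any magnitude, and they give a gradient estimator that requires $\Pi$. Adding the assumption that $\Pi$ is symmetric, they rewrite the risk as an adversarial one. They close by asking whether this allows the risk to be optimized without a model of the performative effect. Existing methods estimate such a model (Izzo et al., 2021; Miller et al., 2021; Jagadeesan et al., 2022) or use finite differences (Du et al., 2026), at a cost that grows with $d$.

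Recent lower bounds on deployments concern stable points under nonlinear distribution maps (Anagnostides et al., 2026; Farina and Perdomo, 2026). Our problem is closer to linear algebra without the transpose (Boullé et al., 2024; Halikias et al., 2026), because a deployment reveals $\Pi\theta$ while the gradient also involves $\Pi^T\theta$. Dereziński et al. (2026) show that solving a linear system in this model can require $d$ products, using random orthogonal matrices. That obstruction disappears for normal matrices whose eigenvalues avoid a sector (Chen et al., 2026). It is also absent here: for our matrices, Richardson iteration solves $\Pi x=b$ at a rate independent of $d$. The difficulty lies in the symmetric part of $\Pi$, and we find its exact cost. Our contributions are as follows.

**(i) A model-free guarantee.** Replacing $\Pi^T\theta$ by the observed displacement $\Pi\theta$ gives a classifier as good as the optimal one for a performative effect $\sec^2\alpha$ times stronger. It secures a fraction $\cos^2\alpha$ of the optimal risk reduction.

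**(ii) A matching all-or-nothing lower bound.** Neither constant can be improved with a number of deployments equal to any fixed fraction of $d$ below one. This holds for Gaussian classes and for every loss in a family that includes the hinge and logistic losses.

**(iii) A sample threshold at the same constant.** Order $d$ samples suffice to reach $\cos^2\alpha$. Exceeding it requires order $d^2$ samples, however many models of bounded norm are deployed.

## 2 Classification under Unknown Performative Shift

In this section, we recall the model of Cyffers et al. (2024) and state the main result.

### 2.1 The Shift Model

The label is $1$ with probability $\rho\in(0,1)$. When $\theta$ is deployed, the features are distributed as $U_1$ in class $1$ and as $U_0+\Pi\theta$ in class $0$. For a surrogate loss $\Phi$, the performative risk is
$$
\mathrm{PR}_\Pi(\theta)=F(\theta,\theta^T\Pi\theta),\qquad F(\theta,s)=\rho\,\mathbb E[\Phi(U_1^T\theta)]+(1-\rho)\,\mathbb E[\Phi(-U_0^T\theta-s)].
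$$
The *gain* of $\theta$ is its risk reduction over the zero classifier, $G_\Pi(\theta)=\Phi(0)-\mathrm{PR}_\Pi(\theta)$. The optimal gain is $G^*_\Pi=\sup_\theta G_\Pi(\theta)$.

**Assumption 1.** The loss $\Phi:\mathbb R\to\mathbb R$ is convex, non-increasing, $1$-Lipschitz, and differentiable at $0$ with $\Phi'(0)<0$. Moreover, $\mathbb E[U_yU_y^T]\preceq\nu^2I$ for $y\in\{0,1\}$.

This assumption is in force throughout. It covers the hinge and logistic losses. It also covers $\Phi(x)=-x$, which gives the pricing objective discussed by Cyffers et al., now with cross-price effects. At kinks, $\Phi'$ denotes the right derivative.

Write $\Pi=S+A$ with $S$ symmetric and $A$ antisymmetric, and let $\|x\|_S^2=x^TSx$.

**Definition 1 (Angle of a Shift).** If $S\succ0$, the angle of $\Pi$ is the number in $[0,\pi/2)$ whose tangent is
$$
\|S^{-1/2}AS^{-1/2}\|=\max_{x,y\ne0}\frac{x^TAy}{\|x\|_S\|y\|_S}.
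$$
For $\kappa\ge1$, let $\mathcal M_d(\alpha,\kappa)$ be the set of $d\times d$ matrices with angle at most $\alpha$, $S\succeq I/\kappa$ and $\|\Pi\|\le\kappa$.

This is the classical angle of a sectorial matrix. It vanishes exactly when $\Pi$ is symmetric. It is unchanged under $\Pi\mapsto J^T\Pi J$ for invertible $J$, so it does not depend on the strength of the effect or on the units of the features.

**Example 1 (A Side Effect).** Let $\theta=(t,w)$ and $\Pi=\gamma\begin{pmatrix}1&2\sin\alpha\\0&1\end{pmatrix}$, so that rewarding the second feature also moves the first. In dimension two, the squared tangent of the angle is $\det A/\det S$, so the angle is $\alpha$. Choosing $w=-t\sin\alpha$ instead of $w=0$ reduces $\theta^T\Pi\theta$ from $\gamma t^2$ to $\gamma t^2\cos^2\alpha$. A feature can thus be useful even if it carries no information about the label.

Our lower bounds hold already for two isotropic Gaussian classes.

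**Assumption 2.** $U_y\sim\mathcal N(\mu_ye_1,\sigma^2I_d)$, where $\mu_0,\mu_1\in\mathbb R$ and $\sigma>0$ do not depend on $d$, and $\mu:=\rho\mu_1-(1-\rho)\mu_0\neq0$.

Under this assumption, $f(t,s)=F(te_1,s)$ does not depend on $d$. We write
$$
\Delta(\gamma)=\Phi(0)-\min_t f(t,\gamma t^2)
$$
for the optimal gain in dimension one when the effect has strength $\gamma>0$.

**Lemma 1 (Basic Properties).** Let $S\succ0$ and $\mu_\rho=\rho\,\mathbb E U_1-(1-\rho)\,\mathbb EU_0$.

(a) $\mathrm{PR}_\Pi$ is convex and has a minimizer of norm at most $\|\mu_\rho\|/((1-\rho)\lambda_{\min}(S))$.

(b) For all $\theta$ and $c\ge1$, $G_{c\Pi}(\theta/c)\ge G_\Pi(\theta)/c$.

(c) Under Assumption 2, $\Delta$ is positive and strictly decreasing, and $\gamma\Delta(\gamma)$ is non-decreasing and bounded.

Part (a) is essentially Theorems 2(b) and 4 of Cyffers et al. All proofs omitted from the main text are in Appendix A.

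### 2.2 The Minimax Fraction of the Gain

A *learner* knows everything except $\Pi$. It deploys parameters of its choice, adaptively and possibly at random, and then outputs any $\hat\theta\in\mathbb R^d$. Unless stated otherwise, deploying $\theta$ reveals $\Pi\theta$ exactly, which amounts to infinitely many samples. With $T$ deployments, the best fraction of the gain that can be guaranteed is
$$
\mathcal R_d(T,\alpha,\kappa)=\sup_{\text{learners}}\ \inf_{\Pi\in\mathcal M_d(\alpha,\kappa)}\frac{\mathbb E\,G_\Pi(\hat\theta)}{G_\Pi^*}.
$$
Deploying a basis reveals $\Pi$, so $\mathcal R_d(d,\alpha,\kappa)=1$.

**Theorem 1 (All-or-Nothing Threshold).** Under Assumption 2, let $\alpha\in(0,\pi/2)$, and let $T_d\to\infty$ with $\limsup T_d/d<1$. Then
$$
\lim_{\kappa\to\infty}\liminf_{d\to\infty}\mathcal R_d(T_d,\alpha,\kappa)=\lim_{\kappa\to\infty}\limsup_{d\to\infty}\mathcal R_d(T_d,\alpha,\kappa)=\cos^2\alpha .
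$$

In the worst case, $\log\log d$ deployments are therefore as good as $0.99d$. Since $d$ tends to infinity first, slow optimization plays no role in this result. For symmetric shifts, Theorem 2 below shows that the same limits equal $1$.

## 3 A Model-Free Performative Gradient

Define the vector $a(\theta)$ and the scalar $b(\theta)\in[0,1]$ by
$$
a(\theta)=\rho\,\mathbb E[\Phi'(U_1^T\theta)U_1]+(1-\rho)\,\mathbb E[\Lambda U_0],\qquad b(\theta)=(1-\rho)\,\mathbb E[\Lambda],
$$
where $\Lambda=-\Phi'(-U_0^T\theta-\theta^T\Pi\theta)$. A subgradient of the performative risk is $a(\theta)+b(\theta)(\Pi+\Pi^T)\theta$. We use instead
$$
V(\theta)=a(\theta)+2b(\theta)\Pi\theta .
$$

**Definition 2 (Displacement-based Estimator).** After deploying $\theta$, draw $X_1$ from class $1$ and $X_0,X_0'$ from class $0$. Let $U_0'$ be a class $0$ point collected under $\theta=0$. If these four points are independent, then
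$$
\hat V=\rho\,\Phi'(X_1^T\theta)X_1-(1-\rho)\,\Phi'(-X_0^T\theta)\,(X_0+X_0'-U_0')
$$
is an unbiased estimator of $V(\theta)$.

Although $V$ is not a subgradient in general, it satisfies a subgradient inequality against a stronger performative effect.

**Lemma 2 (Comparison Inequality).** If $\Pi$ has angle at most $\alpha$, then for all $\theta$ and $u$,
$$
\mathrm{PR}_\Pi(\theta)-\mathrm{PR}_{(\sec^2\alpha)\Pi}(u)\le V(\theta)^T(\theta-u).
$$

*Proof.* The matrix $\tilde A=S^{-1/2}AS^{-1/2}$ is antisymmetric, so $\|I+\tilde A\|^2=1+\|\tilde A\|^2\le\sec^2\alpha$. With $s=\sec^2\alpha\;u^T\Pi u$, this gives
$$
2u^T\Pi\theta\le2\sec\alpha\,\|u\|_S\|\theta\|_S\le s+\theta^T\Pi\theta .
$$
Equivalently, $s-\theta^T\Pi\theta\ge2(u-\theta)^T\Pi\theta$. By convexity of $\Phi$,
$$
F(u,s)\ge \mathrm{PR}_\Pi(\theta)+a(\theta)^T(u-\theta)+b(\theta)(s-\theta^T\Pi\theta).
$$
The claim follows because $b(\theta)\ge0$. ∎

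The quantity $\sec^2\alpha$ is the degree of asymmetry used by Perakis (2007) to bound the price of anarchy. Comparing with the optimum of a harder instance is an idea of Roughgarden and Tardos (2002) in that literature.

**Theorem 2 (Model-Free Guarantee).** Let $\Pi\in\mathcal M_d(\alpha,\kappa)$. Run projected stochastic gradient descent on the ball of radius $R$ from $\theta_1=0$, with step size $R/(4(\nu+\kappa R)\sqrt T)$. At each step, use the average of $d$ fresh copies of $\hat V$. Then $\bar\theta=\frac1T\sum_{j=1}^T\theta_j$ satisfies
$$
\mathbb E\,\mathrm{PR}_\Pi(\bar\theta)\le\min_{\|u\|\le R}\mathrm{PR}_{(\sec^2\alpha)\Pi}(u)+\frac{4R(\nu+\kappa R)}{\sqrt T}.
$$
If $R\ge\kappa\|\mu_\rho\|/(1-\rho)$, then also
$$
\mathbb E\,G_\Pi(\bar\theta)\ge\cos^2\alpha\;G_\Pi^*-\frac{4R(\nu+\kappa R)}{\sqrt T}.
$$

The method uses $T$ deployments and $4dT$ samples. It does not estimate $\Pi$ and does not need to know $\alpha$.

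## 4 Lower Bounds on Deployments and Samples

In this section, Assumption 2 holds. We fix an angle $\alpha\in(0,\pi/2)$, a strength $\gamma>0$ and an accuracy $\varepsilon\in(0,1)$. The letter $C$ denotes a sufficiently large constant depending only on $\alpha,\gamma,\Phi,\rho,\mu_0,\mu_1,\sigma$.

### 4.1 Optimality of the Model-Free Guarantee

**Theorem 3 (Deployment Lower Bound).** Let $k$ be an integer with $C/\varepsilon^3\le k\le d-2$, and let $\kappa=(Cd/k)^{C/\varepsilon}$. For every learner that makes fewer than $d-k$ deployments, there is $\Pi\in\mathcal M_d(\alpha,\kappa)$ such that
$$
\mathbb E\,G_\Pi(\hat\theta)\le\Delta(\gamma)+\varepsilon
\qquad\text{and}\qquad
G^*_{c\Pi}\ge\Delta(c\gamma\cos^2\alpha)-\varepsilon\quad\text{for all }c\ge1. \tag{1}
$$

Since $\Delta$ is strictly decreasing, for any $c<\sec^2\alpha$ and small enough $\varepsilon$ the learner falls short of $G^*_{c\Pi}$ by a constant. The factor $\sec^2\alpha$ in Theorem 2 is thus optimal for every loss and every strength $\gamma$.

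If $k$ is a fixed fraction of $d$, then $\kappa$ does not depend on $d$. If $\kappa$ may be polynomial in $d$, the bound extends to $d-O_\varepsilon(1)$ deployments. For smaller budgets, much milder conditioning is enough.

**Theorem 4 (Mild Conditioning and Sample Lower Bound).** Let $d\ge C/\varepsilon^3$. Consider a learner of either of the following kinds.

(a) It makes at most $\varepsilon d/C$ deployments.

(b) It observes only samples, over $N\le\varepsilon^3d^2/(CR^2)$ rounds. In each round, it deploys a parameter of norm at most $R$ and receives one fresh point from each class.

Then (1) holds for some $\Pi\in\mathcal M_d(\alpha,C/\varepsilon^2)$.

### 4.2 Hiding a Side Effect

Both theorems hide the useful direction of Example 1 among $m=d-1$ uninformative features. Set
$$
t_0=\frac{|\mu|}{(1-\rho)\gamma\cos^2\alpha},\qquad C_0=4\Delta(\gamma\cos^2\alpha)\tan^2\alpha+\sigma t_0,\qquad \eta=\min\Big\{\frac1{10},\frac{\varepsilon}{C_0}\Big\}.
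$$
For a symmetric $m\times m$ matrix $D\succeq I$ and $r\in\mathbb R^m$, define
$$
\Pi(D,r)=\gamma\begin{pmatrix}1&2\eta^{-1}\sin\alpha\;r^T\\0&\eta^{-2}D\end{pmatrix},\qquad \beta=r^TD^{-1}r,\qquad\omega(w)=\frac{(r^Tw)^2}{w^TDw},
$$
with $\omega(0)=0$. Deploying $\theta=(t,w)$ reveals exactly the pair $(Dw,r^Tw)$. The *overlap* $\omega(w)\in[0,\beta]$ measures how much of the side effect the direction $w$ can exploit. We call $(D,r)$ *$K$-admissible* if $D\preceq KI$ and $1-3\eta\le\beta\le1$.

**Lemma 3 (Reduction to the Overlap).** If $(D,r)$ is $K$-admissible, then $\Pi=\Pi(D,r)$ has angle at most $\alpha$, $S\succeq\gamma(1-\sin\alpha)I$ and $\|\Pi\|\le3\gamma K/\eta^2$. If in addition the output $\hat\theta=(\hat t,\hat w)$ satisfies $\mathbb E\,\omega(\hat w)\le4\eta$, then (1) holds.

For Theorem 4, we take $D=I$ and $r$ random. On that instance, a learner can reach overlap about $T/d$ with $T$ deployments. Theorem 3 has to prevent this gradual progress.

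To do so, we make $D$ very large outside the $k$-dimensional kernel of a Gaussian matrix $\Gamma$, so that only the kernel component of $r$ is useful. We also add to $r$ a large random vector from the row space of $\Gamma$. This vector contributes almost nothing to $\beta$, but it masks the observation $r^Tw$ unless $w$ is very close to the kernel. The next lemma shows that the span of the queries contains few such directions, even after $m-k$ adaptive queries.

**Lemma 4 (Few Queried Directions Are Nearly Null).** Let $k\ge2$ and $n=m-k\ge1$, and let $\Gamma\in\mathbb R^{n\times m}$ have independent standard Gaussian entries. Let $W=(w_1,\dots,w_n)$ have orthonormal columns, where $w_i$ is a function of an independent random seed and of $(\Gamma w_j,\Gamma^T\Gamma w_j)_{j<i}$. Put $H=W^T\Gamma^T\Gamma W$. For every $M>1$, with $\tau=k^2/(mM)$,
$$
\mathbb E\operatorname{tr}\big[(I+H/\tau)^{-1}\big]\le k\,\frac{\log(m/k)+5}{\log M}.
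$$

The proof starts from the fact that adaptivity cannot change the law of $\det H$. This comes from the Wishart conditioning argument of Braverman et al. (2020), whose rectangular form is used by Swartworth and Woodruff (2023), Zhang et al. (2026) and Wu et al. (2026). Determinants were used to track several hidden directions by Simchowitz et al. (2018). What we add is the masking construction, together with a regularized determinant comparison that bounds the information leaking through the mask.

**Remark 1 (Plug-in Estimation of $\Pi$).** Algorithm 1 of Cyffers et al. estimates $\Pi$ by ridge regression along its own iterates, and its authors note that it has no convergence guarantee. Run it on $\Pi(D,r)$ from $\theta=0$ with infinitely many samples. By induction, every iterate is a multiple of $e_1$ and every estimate is a multiple of $e_1e_1^T$. Its gain therefore never exceeds $\Delta(\gamma)$, however long it runs.

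## 5 Conclusion

In the linear shift model, asymmetry does not affect convexity, but it determines what can be learned. A fraction $\cos^2\alpha$ of the optimal gain is available without any model of the performative effect. In the worst case, any further fixed fraction costs almost as many deployments as reading the whole matrix.

These results concern the surrogate risk and unstructured shifts. Known structure, such as a diagonal $\Pi$, can make the problem much easier. The condition number in Theorem 3 is exponential in $1/\varepsilon$, and we do not know whether a polynomial one suffices at $0.99d$ deployments.

## A Supplementary Material

### A.1 Proof of Lemma 1

(a) The function $F$ is jointly convex and non-decreasing in $s$, and $\theta^T\Pi\theta=\|\theta\|_S^2$ is convex. Hence $\mathrm{PR}_\Pi$ is convex. By Jensen's inequality,
$$
\mathrm{PR}_\Pi(\theta)\ge\Phi\big(\mu_\rho^T\theta-(1-\rho)\|\theta\|_S^2\big). \tag{2}
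$$
Since $\Phi'(0)<0$, the loss is strictly decreasing on $(-\infty,0]$. Every $\theta$ with nonnegative gain therefore satisfies $(1-\rho)\|\theta\|_S^2\le\mu_\rho^T\theta$. This gives the norm bound, and existence follows by compactness.

(b) By convexity of $F$,
$$
\mathrm{PR}_{c\Pi}(\theta/c)=F(\theta/c,\theta^T\Pi\theta/c)\le(1-1/c)\Phi(0)+\mathrm{PR}_\Pi(\theta)/c .
$$

(c) By dominated convergence, $t\mapsto f(t,\gamma t^2)$ has derivative $\Phi'(0)\mu\ne0$ at $0$. Thus $\Delta(\gamma)>0$ and the optimal $t$ is nonzero. For $t\ne0$, the argument of $\Phi$ in the class $0$ term is a nondegenerate Gaussian, so $f(t,\cdot)$ is strictly increasing. Hence $\Delta$ is strictly decreasing.

Part (b) in dimension one shows that $\gamma\Delta(\gamma)$ is non-decreasing. Finally, (2) gives $f(t,\gamma t^2)\ge\Phi(0)-|\mu t|$, so part (a) yields $\gamma\Delta(\gamma)\le\mu^2/(1-\rho)$. ∎

### A.2 Proof of Theorem 2

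Let $\|\theta\|\le R$. Since $|\Phi'|\le1$, we have $|a(\theta)^Tx|\le\nu$ for every unit vector $x$. Thus $\|V(\theta)\|\le\nu+2\kappa R$. Minkowski's inequality gives $(\mathbb E\|\hat V\|^2)^{1/2}\le3\nu\sqrt d+2\kappa R$. The average of $d$ copies therefore has second moment at most
$$
(\nu+2\kappa R)^2+(3\nu+2\kappa R)^2\le L^2,\qquad L=4(\nu+\kappa R).
$$
The points $U_0'$ are all collected during the first deployment, and each is used once.

We now follow the usual analysis (Zinkevich, 2003). Let $\zeta=R/(L\sqrt T)$ and $\|u\|\le R$. Projection is nonexpansive, so
$$
\mathbb E\|\theta_{j+1}-u\|^2\le\mathbb E\|\theta_j-u\|^2-2\zeta\,\mathbb E[V(\theta_j)^T(\theta_j-u)]+\zeta^2L^2 .
$$
Summing gives $\frac1T\sum_j\mathbb E[V(\theta_j)^T(\theta_j-u)]\le RL/\sqrt T$. Lemma 2 and convexity of $\mathrm{PR}_\Pi$ give the first claim. For the second, take $u=\cos^2\alpha\;\theta^*$, where $\theta^*$ is the minimizer from Lemma 1(a), and apply Lemma 1(b). ∎

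### A.3 Proof of Lemma 3

*The matrix.* Take $J=\gamma^{-1/2}\operatorname{diag}(1,\eta D^{-1/2}O)$, where $O$ is orthogonal with first column $D^{-1/2}r/\sqrt\beta$. Then
$$
J^T\Pi J=\begin{pmatrix}1&2\sqrt\beta\sin\alpha\\0&1\end{pmatrix}\oplus I.
$$
By Example 1, the sine of the angle of $\Pi$ is $\sqrt\beta\sin\alpha\le\sin\alpha$.

For $\theta=(t,w)$, put $p=\|w\|_D/\eta\ge\|w\|$ and $\omega=\omega(w)\le1$. Then
$$
\theta^T\Pi\theta\ge\gamma\big(t^2-2\sqrt\omega\,\sin\alpha\,|t|\,p+p^2\big). \tag{3}
$$
The right side is at least $\gamma(1-\sin\alpha)(t^2+p^2)$, which proves the bound on $S$. Since $\|r\|^2\le K\beta\le K$, we also have $\|\Pi\|\le\gamma(K/\eta^2+2\sqrt K/\eta)\le3\gamma K/\eta^2$.

*The learner's gain.* The last $m$ features of $U_y$ are centered and independent of the first. Jensen's inequality and the Lipschitz property give
$$
f(t,s)\le F((t,w),s)\le f(t,s)+\sigma\|w\|. \tag{4}
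$$
Minimizing (3) over $p$ gives $\theta^T\Pi\theta\ge\gamma(1-\omega\sin^2\alpha)t^2$. By (4) and Lemma 1(c),
$$
G_\Pi(\theta)\le\Delta\big(\gamma(1-\omega\sin^2\alpha)\big)\le\frac{\Delta(\gamma)}{1-\omega\sin^2\alpha}\le\Delta(\gamma)(1+\omega\tan^2\alpha).
$$
Taking expectations yields $\mathbb E\,G_\Pi(\hat\theta)\le\Delta(\gamma)+C_0\eta\le\Delta(\gamma)+\varepsilon$.

*The optimal gain.* Let $\gamma'=c\gamma\cos^2\alpha\,(1+3\eta\tan^2\alpha)$. By Lemma 1(a), $f(t,\gamma't^2)$ has a minimizer with $|t|\le t_0$. For this $t$, set $u=t\,(1,-\eta\sin\alpha\,D^{-1}r)$. Then
$$
c\,u^T\Pi u=c\gamma t^2(1-\beta\sin^2\alpha)\le\gamma't^2 .
$$
Also $\|D^{-1}r\|^2\le\beta\le1$. By (4) and Lemma 1(c),
$$
G_{c\Pi}(u)\ge\Delta(\gamma')-\sigma t_0\eta\ge\frac{\Delta(c\gamma\cos^2\alpha)}{1+3\eta\tan^2\alpha}-\sigma t_0\eta\ge\Delta(c\gamma\cos^2\alpha)-C_0\eta .
$$
This proves (1). ∎

### A.4 Adaptive Gaussian Measurements

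We use the following standard facts.

**Lemma 5.**

(a) Let $Z$ be a standard Gaussian vector. Observe $v_1^TZ,\dots,v_N^TZ$, where each $v_i$ is a function of the earlier observations. Let $Q$ be the orthogonal projector onto the span of the $v_i$. Given the observations, $QZ$ is known and $(I-Q)Z\sim\mathcal N(0,I-Q)$.

(b) Suppose that $Z=(g,h)$ with $g\in\mathbb R^m$, and split $v_i=(w_i,y_i)$ accordingly. Let $W$ and $Y$ have columns $w_i$ and $y_i$, and assume that $W^TW+Y^TY$ is invertible. If $x$ is a function of the observations with $\|x\|\le1$, then
$$
\mathbb E(g^Tx)^2\le1+\mathbb E\operatorname{tr}\big[W(W^TW+Y^TY)^{-1}W^T\big].
$$

*Proof.* (a) Use induction on $N$. Given the past, the next $v_i$ is fixed. The only new information is the coordinate of $Z$ along the component of $v_i$ orthogonal to its predecessors. The remaining orthogonal coordinates are independent of this one.

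(b) The matrix inside the trace is the upper left block $Q_g$ of $Q$. By (a), the conditional covariance of $g$ is $I-Q_g$. Let $\hat g$ be its conditional mean. Then
$$
m=\mathbb E\|g\|^2=\mathbb E\|\hat g\|^2+m-\mathbb E\operatorname{tr}Q_g,
$$
so $\mathbb E\|\hat g\|^2=\mathbb E\operatorname{tr}Q_g$. The conditional second moment of $g^Tx$ is at most $\|\hat g\|^2+1$, which proves the claim. ∎

### A.5 Proof of Lemma 4

Let $\ell_j=\mathbb E\log\chi_j^2$. Concavity of the logarithm gives $\log j+\ell_1\le\ell_j\le\log j$, where $\ell_1=-1.27\ldots>-2$.

*Step 1: the determinant of $H$.* Put $y_j=\Gamma w_j$ and condition on the seed. Revealing $\Gamma w_j$ and then $\Gamma^Ty_j$ is a sequence of adaptive linear measurements of $\Gamma$.

Before step $i$, let $P_w$ and $P_y$ project onto the orthogonal complements of $\operatorname{span}(w_j)_{j<i}$ and $\operatorname{span}(y_j)_{j<i}$. The matrices orthogonal to all measurements so far are those $E$ with $Ew_j=0$ and $E^Ty_j=0$ for $j<i$. The projector onto this space is $E\mapsto P_yEP_w$.

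By Lemma 5(a), the vector $P_yy_i=P_y\Gamma P_ww_i$ is conditionally standard Gaussian in the range of $P_y$. By induction, this range has dimension $n-i+1$ almost surely. The Gram determinant $\det H$ is the product of the squared lengths of these vectors, so
$$
\mathbb E\log\det H=\sum_{j=1}^n\ell_j .
$$
Gram–Schmidt on the rows of $\Gamma$ similarly gives $\mathbb E\log\det\Gamma\Gamma^T=\sum_{j=k+1}^m\ell_j$. Using $k!\ge(k/e)^k$,
$$
\mathbb E\log\frac{\det\Gamma\Gamma^T}{\det H}=\sum_{j=n+1}^m\ell_j-\sum_{j=1}^k\ell_j\le k\log m-\log k!+2k\le k\Big(\log\frac mk+3\Big). \tag{5}
$$

*Step 2: regularization.* Let $z=k^2/m=M\tau$. Since $\Gamma W$ is square and $WW^T\preceq I$,
$$
\det(H+zI)=\det(\Gamma WW^T\Gamma^T+zI)\le\det(\Gamma\Gamma^T+zI)\le\det(\Gamma\Gamma^T)\exp\big(z\operatorname{tr}[(\Gamma\Gamma^T)^{-1}]\big).
$$
Each diagonal entry of $(\Gamma\Gamma^T)^{-1}$ is the inverse squared distance from one row of $\Gamma$ to the span of the others. It is distributed as $1/\chi^2_{k+1}$, whose mean is $1/(k-1)$. Thus
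$$
z\,\mathbb E\operatorname{tr}[(\Gamma\Gamma^T)^{-1}]=\frac{k^2n}{m(k-1)}\le2k. \tag{6}
$$
Together with (5), this gives $\mathbb E\log\det(I+zH^{-1})\le k(\log(m/k)+5)$.

*Step 3: counting.* For an eigenvalue $\lambda>0$ of $H$, let $p=(1+\lambda/\tau)^{-1}$. By concavity,
$$
\log\Big(1+\frac z\lambda\Big)\ge\log\frac{\lambda+M\tau}{\lambda+\tau}=\log\big((1-p)+pM\big)\ge p\log M .
$$
Summing over the eigenvalues and taking expectations proves the lemma. ∎

### A.6 Proof of Theorem 3

It suffices to construct a random pair $(D,r)$ such that
$$
\mathbb P\big((D,r)\text{ is }K\text{-admissible}\big)\ge\tfrac12\qquad\text{and}\qquad\mathbb E\,\omega(\hat w)\le2\eta. \tag{7}
$$
Indeed, since $\omega\ge0$, some fixed admissible pair then has expected overlap at most $4\eta$ over the learner's randomness, and Lemma 3 applies. If the learner is undefined on some responses, we extend it arbitrarily within its budget.

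*Construction.* We may assume $k\ge\eta^{-3}$. Let $n=m-k$, and set
$$
M=(e^5m/k)^{1/\eta},\qquad\tau=\frac{k^2}{mM},\qquad\delta=\frac{\eta^2\tau k}{m},\qquad K=1+\frac{9m}\delta=1+\frac{9M}{\eta^2}\Big(\frac mk\Big)^3.
$$
Take $\Gamma\in\mathbb R^{n\times m}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ with independent standard Gaussian entries. Define
$$
D=I+\frac{\Gamma^T\Gamma}{\delta},\qquad\tilde r=\frac{g+\tau^{-1/2}\Gamma^Th}{\sqrt k},\qquad r=\frac{\tilde r}{\sqrt{1+2\eta}} .
$$

*Admissibility.* Let $P$ project onto $\ker\Gamma$, which has dimension $k$ almost surely. Then $DP=PD=P$ and $P\tilde r=Pg/\sqrt k$. Hence
$$
\tilde r^TD^{-1}\tilde r=\frac{\|Pg\|^2}{k}+B,\qquad B=\|(I-P)\tilde r\|^2_{D^{-1}} .
$$
Given $\Gamma$, the vector $\tilde r$ is centered with covariance $(I+\Gamma^T\Gamma/\tau)/k$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Gamma\Gamma^T$. Using (6) and $\tau\le k^2/m$,
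$$
\mathbb EB=\frac1k\,\mathbb E\sum_{i=1}^n\frac{1+\lambda_i/\tau}{1+\lambda_i/\delta}\le\frac{\delta}{\tau k}\Big(n+\tau\,\mathbb E\sum_{i=1}^n\frac1{\lambda_i}\Big)\le\frac{\eta^2}{m}(n+2k)\le2\eta^2. \tag{8}
$$
We exclude three events.

- By Markov's inequality, $\mathbb P(B>\eta)\le2\eta$.
- Since $\|Pg\|^2\sim\chi^2_k$, Chebyshev's inequality gives $\mathbb P\big(\big|\|Pg\|^2/k-1\big|>\eta\big)\le2/(k\eta^2)\le2\eta$.
- The bound $\mathbb P(\|\Gamma\|>\sqrt m+\sqrt n+x)\le e^{-x^2/2}$ for $x\ge0$ (Davidson and Szarek, 2001) gives $\mathbb P(\|\Gamma\|>3\sqrt m)\le e^{-m/2}\le\eta$.

Outside these events, $D\preceq KI$ and $1-3\eta\le\frac{1-\eta}{1+2\eta}\le\beta\le1$. The pair is therefore admissible with probability at least $1-5\eta\ge1/2$.

*Overlap.* The learner makes at most $n$ queries $w\mapsto(Dw,r^Tw)$. By linearity, Gram–Schmidt and padding, we may assume that it makes exactly $n$ orthonormal queries, forming a matrix $W$.

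Let $x=P\hat w/\|P\hat w\|$, with $x=0$ if $P\hat w=0$. We have
$$
|\tilde r^T\hat w|\le\frac{|g^Tx|}{\sqrt k}\|P\hat w\|+\sqrt B\,\|(I-P)\hat w\|_D,\qquad\|\hat w\|_D^2=\|P\hat w\|^2+\|(I-P)\hat w\|_D^2 .
$$
The Cauchy–Schwarz inequality then gives
$$
\omega(\hat w)\le\frac{(g^Tx)^2}{k}+B. \tag{9}
$$

First condition on $\Gamma$ and the learner's seed. The responses $Dw_i$ carry no further information, and the remaining observations are equivalent to $w_i^Tg+(\tau^{-1/2}\Gamma w_i)^Th$. The vector $x$ is a function of these observations. Lemma 5(b), with $Y=\tau^{-1/2}\Gamma W$, gives
$$
\mathbb E(g^Tx)^2\le1+\mathbb E\operatorname{tr}\big[(I+H/\tau)^{-1}\big].
$$

To bound this trace, regard $(g,h)$ as part of a seed independent of $\Gamma$. Each response is a function of this seed, $w_i$, $\Gamma w_i$ and $\Gamma^T\Gamma w_i$. Lemma 4 applies, and by our choice of $M$ the expected trace is at most $\eta k$. With (8) and (9),
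$$
\mathbb E\,\omega(\hat w)\le\frac1k+\eta+2\eta^2\le2\eta .
$$
This proves (7).

Finally, $1/\eta\le\max\{10,C_0\}/\varepsilon$. For large enough $C$, both $3\gamma K/\eta^2$ and $1/(\gamma(1-\sin\alpha))$ are at most $(Cd/k)^{C/\varepsilon}$. Thus $\Pi\in\mathcal M_d(\alpha,\kappa)$. ∎

### A.7 Proof of Theorem 4

We verify (7) with $K=1$. We may assume $m\ge\eta^{-3}$. Take $D=I$ and $r=g/\sqrt{(1+\eta)m}$ with $g\sim\mathcal N(0,I_m)$. By Chebyshev's inequality, the pair is admissible with probability at least $1-2\eta$.

With $x=\hat w/\|\hat w\|$ (and $x=0$ if $\hat w=0$), we have $\omega(\hat w)\le(g^Tx)^2/m$. It suffices to show that the trace in Lemma 5(b) is at most $\eta m$, since then $\mathbb E\,\omega(\hat w)\le1/m+\eta\le2\eta$.

(a) We may take the queries orthonormal and $Y=0$. The trace equals the number of queries, which is at most $\varepsilon d/C\le\eta m$.

(b) In round $i$, the only observation that depends on $g$ given the deployed parameter $(t_i,w_i)$ is the first coordinate of the class $0$ point. It equals
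$$
\mu_0+\gamma t_i+\xi\,w_i^Tg+\sigma h_i,\qquad\xi=\frac{2\gamma\sin\alpha}{\eta\sqrt{(1+\eta)m}},
$$
where $h\sim\mathcal N(0,I_N)$. Condition on the learner's seed and all other sampling noise. Apply Lemma 5(b) to the measurement vectors $(\xi w_i,\sigma e_i)$. Since $Y^TY=\sigma^2I$, the trace is at most
$$
\frac{\xi^2}{\sigma^2}\sum_{i=1}^N\|w_i\|^2\le\frac{4\gamma^2R^2N}{\eta^2\sigma^2m}\le\eta m
$$
for large enough $C$.

In both cases, Lemma 3 gives (1) for some $\Pi\in\mathcal M_d(\alpha,C/\varepsilon^2)$. ∎

### A.8 Proof of Theorem 1

Fix $\kappa$. Restricting $\theta$ to multiples of $e_1$ shows that $G^*_\Pi\ge\Delta(\kappa)>0$ for all $\Pi\in\mathcal M_d(\alpha,\kappa)$. A learner with exact feedback can simulate the method of Theorem 2, with $R=\kappa|\mu|/(1-\rho)$ and $\nu^2=\sigma^2+\max_y\mu_y^2$. Therefore
$$
\mathcal R_d(T_d,\alpha,\kappa)\ge\cos^2\alpha-\frac{4R(\nu+\kappa R)}{\Delta(\kappa)\sqrt{T_d}}.
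$$
The constants do not depend on $d$, so the limit inferior is at least $\cos^2\alpha$ for every $\kappa$.

Conversely, fix $0<\phi<1-\limsup T_d/d$, $\gamma>0$ and $0<\varepsilon<\min\{1,\Delta(\gamma\cos^2\alpha)\}$. For large $d$, apply Theorem 3 with $k=\lceil\phi d\rceil$ and $c=1$. For every $\kappa\ge(C/\phi)^{C/\varepsilon}$, it gives
$$
\limsup_{d\to\infty}\mathcal R_d(T_d,\alpha,\kappa)\le\frac{\Delta(\gamma)+\varepsilon}{\Delta(\gamma\cos^2\alpha)-\varepsilon}.
$$
The limits in $\kappa$ exist because $\mathcal R_d$ is non-increasing in $\kappa$. Letting $\kappa\to\infty$ and then $\varepsilon\to0$ bounds both by $\Delta(\gamma)/\Delta(\gamma\cos^2\alpha)$. By Lemma 1(c), $\gamma\Delta(\gamma)$ has a finite positive limit as $\gamma\to\infty$, so this ratio tends to $\cos^2\alpha$. ∎
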